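# No Mirror-Symmetric Pairwise Barrier of Finite Range Scales to All Constant-Speed Unicycle Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid control barrier functions for nonholonomic fleets assign a constraint and a logic variable to every pair of agents. We ask whether such constraints can be jointly feasible for fleets of all sizes. We consider identical planar unicycles with constant speed and bounded turn rate, and one pairwise safe set that depends on the relative pose and does not restrict distant pairs. If this set is mirror symmetric, we construct a fleet that satisfies all constraints and immediately violates one of them under every input. The result allows any number of modes and needs no smoothness. It extends to speed control with a positive minimum speed if the constraints have range below twice the safety distance. We then drop symmetry and assume instead that pairs with equal headings are judged by distance alone. In this class, the outer boundary of any set that works for all fleet sizes is generated by one shared turn. Its range is therefore at least the safety distance plus four turning radii, which is sharp.

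## I. Introduction

A common way of keeping a fleet free of collisions is to design a control barrier function (CBF) [1] for two agents and impose it on all pairs in one quadratic program (QP). Two questions of feasibility then arise. Each constraint must be satisfiable with bounded inputs, and all constraints must be satisfiable by the same input.

For vehicles that cannot stop, even the first question is delicate, because steering has no first-order effect on the usual barriers in head-on encounters. Synergistic CBFs [2], [3] resolve this with a logic variable that selects a side. Haraldsen, Matouš, and Pettersen [4] extend this construction to fleets. They use one binary variable per pair, treat left and right alike, and avoid backup maneuvers. Their feasibility analysis concerns one pair at a time. We study whether any improvement of such a design can settle the second question.

Conflicts between particular pairwise barriers are known. Wang et al. [5] note that their QP can become infeasible, and repair it with a braking maneuver. Wu et al. [6] show that, for one family of braking barriers for double integrators, chains of agents can satisfy all constraints and still be bound to collide. Closest to our work, Squires et al. [7] give three aircraft whose barriers encode conflicting turns, and prove that a *shared* evading maneuver is sufficient for joint feasibility. The reserved discs of Pallottino et al. [8] also rely on a common turn. These results do not exclude a better pairwise barrier that needs no shared maneuver, and we know of no earlier necessity result.

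We prove three limitations for safe sets of finite range that depend on relative poses. At constant speed, every mirror-symmetric design fails for some fleet (Theorem 1). Using the acceleration input, which [4] leaves for future work, does not help if the minimum speed is positive and the range is below twice the safety distance (Theorem 2). Finally, at constant speed and under a roundness condition at equal headings, every design that works for all fleets has the outer boundary of a shared-turn design (Theorem 3). This partial converse to [7] gives a sharp lower bound on the range.

Section II fixes the notation, and Section III defines the designs under study. Section IV proves the three theorems. Section V gives a three-agent counterexample for the barrier of [4] and a hybrid design that escapes the obstruction. Section VI lists open questions.

## II. Preliminaries

### A. Notation

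Let $R(\psi)$ be the planar rotation by $\psi$, and let $S\triangleq R(\pi/2)$. A pose $z=(p,\psi)$ is identified with an element of $SE(2)$, and $\tau(p)\triangleq(p,0)$ is a translation. Two agents have relative pose $g=z_1^{-1}z_2$, distance $|g|\triangleq\|p_2-p_1\|$, and relative heading $\theta\triangleq\psi_1-\psi_2$. The mirror image of $g=((x,y),\psi)$ is $\bar g\triangleq((x,-y),-\psi)$, and $\tilde g\triangleq\bar g^{-1}$.

A word $g_1\cdots g_N$ defines a *chain* of poses $z_0=\mathrm{id}$, $z_k=z_{k-1}g_k$. We call the $g_k$ its steps.

### B. Set Invariance

A set is *forward control invariant* if, from each of its points, some admissible input keeps the state in the set for all time. A point of the set is a *dead end* if every solution from it lies outside the set for all sufficiently small $t>0$.

We use Bony's theorem [9], [10] in the following form. Let $\mathscr K$ be closed, $\mathscr O$ open, and $X$ a locally Lipschitz vector field. Suppose that $L_X\varphi(g)\ge0$ whenever $\varphi$ is $C^1$ and $\varphi|_{\mathscr K}$ has a local minimum at $g\in\mathscr K\cap\mathscr O$. Then a trajectory of $X$ starting in $\mathscr K\cap\mathscr O$ stays in $\mathscr K$ as long as it stays in $\mathscr O$. The statement is local, so it applies on $SE(2)$.

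## III. Problem Description

Consider $n_a$ cooperating agents with measurable inputs $r_i$:
$$
\dot p_i=u\,n_i,\qquad \dot\psi_i=r_i,\qquad |r_i|\le r_{\max},\tag{1}
$$
where $n_i\triangleq(\cos\psi_i,\sin\psi_i)$ and $u,r_{\max}>0$. This is the model of [4] with equal speeds and zero nominal acceleration. The safety distance is $d>0$.

*Definition 1.* A *pairwise safe set of range* $D<\infty$ is a closed set $\mathscr K\subset SE(2)$ with
$$
\{g:|g|\ge D\}\subset\mathscr K\subset\{g:|g|\ge d\}.
$$
Its fleet sets are
$$
\mathscr S_{n_a}\triangleq\{(z_1,\dots,z_{n_a}): z_i^{-1}z_j\in\mathscr K\text{ for all }i<j\}.\tag{2}
$$

As in [4], the two agents of a pair may play different roles. We are interested in three properties.

- **Scalability:** $\mathscr S_{n_a}$ is forward control invariant for every $n_a$.
- **Mirror symmetry:** $g\in\mathscr K$ implies $\bar g\in\mathscr K$.
- **Roundness:** for some $d_0$, we have $\tau(p)\notin\mathscr K$ if $\|p\|<d_0$, and $\tau(p)\in\operatorname{int}\mathscr K$ if $\|p\|>d_0$.

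Roundness is used only in Section IV-D. It holds with $d_0=d$ for any continuous barrier that is strictly satisfied by all pairs with equal velocities and distance above $d$.

*Remark 1.* Let $h(g,q)$ be a continuous barrier with finitely many modes $q$, where $h\le0$ means safe, and give each pair its own logic variable $q_{ij}$. Set
$$
\mathscr K=\{g:|g|\ge d,\ \min\nolimits_q h(g,q)\le0\}.\tag{3}
$$
Then $\mathscr S_{n_a}$ is the projection of the hybrid safe set onto the poses. At a dead end, the minimizing modes satisfy all constraints. However, no input and no update law for the $q_{ij}$, centralized or not, keeps them satisfied for a positive time.

## IV. Limits of Pairwise Barrier Functions for Nonholonomic Agents

Each boundary point touched by a test function gives a linear inequality on two turn rates. We place many such pairs along a chain and combine their inequalities. The main difficulty is to keep all other pairs of the chain safe.

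### A. Contacts and Chains

*Definition 2.* A *contact* is a point $g\in\mathscr K$ together with a $C^1$ function $\varphi$ such that $\varphi|_{\mathscr K}$ has a local minimum at $g$. Along (1), the derivative of $\varphi$ at $g$ has the form $a+m_1r_1+m_2r_2$. The *inequality of the contact* is
$$
a+m_1r_1+m_2r_2\ge0.\tag{4}
$$

Test functions of this kind come from the theory of viscosity solutions [11].

*Proposition 1.* Let some pairs $i<j$ of a state in $\mathscr S_{n_a}$ be at contacts. If no admissible turn rates satisfy all their inequalities, the state is a dead end.

*Proof.* Suppose a solution lies in $\mathscr S_{n_a}$ at times $t_\nu\downarrow0$. Along a subsequence, the averages of the input over $[0,t_\nu]$ converge to an admissible vector $r$. For each contact, the difference quotient of $\varphi$ over $[0,t_\nu]$ is eventually nonnegative. It converges to the left side of (4) evaluated at $r$. ∎

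Next, take nontrivial translations $T_0,\dots,T_k$ and possibly empty words $\omega_1,\dots,\omega_k$, and consider the chain
$$
T_0^{N_0}\,\omega_1\,T_1^{N_1}\cdots\omega_k\,T_k^{N_k}.\tag{5}
$$
The *run* $T_j^{N_j}$ is straight, and its unit direction $e_j$ in the plane does not depend on the exponents. An *elbow* consists of the poses of two consecutive runs and of the word between them.

*Proposition 2.* If $e_{j+1}\ne-e_j$ for all $j$, there are positive even exponents for which any two poses of (5) at distance at most $D$ lie in a common elbow.

*Proof.* Take $N_0=N_k=2$ and choose $N_1,\dots,N_{k-1}$ in turn. At stage $j$, the finite set $P$ of positions preceding run $j$ is fixed. Let $Q$ consist of the positions of $\omega_{j+1}$ and the half-line carrying run $j+1$. Increasing $N_j$ translates $Q$ along $e_j$. Since $e_{j+1}\neq-e_j$, there is $c>0$ with $\|se_j+s'e_{j+1}\|\ge c(s+s')$ for all $s,s'\ge0$. Hence $\operatorname{dist}(P,Q)>D$ for large $N_j$. Every pair that lies in no common elbow is separated at one of these stages. ∎

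### B. Mirror-Symmetric Constraints

Let $\mathscr K$ be mirror symmetric. Reflection changes the signs of the turn rates. A contact at $g$ with coefficients $(a,m_1,m_2)$ therefore gives a contact at $\bar g$ with coefficients $(a,-m_1,-m_2)$.

The chain $g\tilde g$ has $z_0^{-1}z_1=g$ and $z_2^{-1}z_1=\bar g$. Adding the two inequalities eliminates the middle agent:
$$
2a+m_1(r_0-r_2)\ge0.\tag{6}
$$
In chains made of such words, agents in even positions are given lower indices in (2) than agents in odd positions. All adjacent pairs are then safe, and (6) applies to each word.

*Theorem 1.* For the model (1), every mirror-symmetric pairwise safe set has a dead end in some $\mathscr S_{n_a}$. In particular, it is not scalable.

*Proof.* For $|\theta|<\pi$, describe $g$ by $(x,y,\theta)$, where $(x,y)=R(\psi_1-\theta/2)^\top(p_2-p_1)$ is the relative position in the frame of the mean heading. Then $\tilde g=(-x,y,\theta)$. For $r_1=r_2=0$,
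$$
\dot x=0,\qquad\dot y=-2u\sin(\theta/2),\qquad\dot\theta=0.\tag{7}
$$
Let $\mathscr B$ be the open set of all $g\notin\mathscr K$ with $0<\theta<\pi$, and define
$$
y_*\triangleq\max\{y:(0,y,0)\in\operatorname{cl}\mathscr B\}\in[d,D],\qquad T\triangleq(0,y_*,0).
$$

*Step 1: There are contacts with $\theta>0$ and $a<0$ arbitrarily near $T$.* Fix a small $\eta>0$. Since $(0,y_*+\eta,0)\notin\operatorname{cl}\mathscr B$, we can choose $(x_b,y_b,\theta_b)\in\mathscr B$ at distance less than $\eta$ from $T$ such that $(x_b,y_*+\eta,\theta_b)\in\mathscr K$. Choose a closed disc $\Delta$ about $(x_b,\theta_b)$, of radius below $\eta$, such that $(x,y_b,\theta)\in\mathscr B$ for all $(x,\theta)\in\Delta$. Minimize
$$
\varphi=y+C\big[(x-x_b)^2+(\theta-\theta_b)^2\big]
$$
over the points of $\mathscr K$ with $(x,\theta)\in\Delta$ and $y\ge y_b$.

The minimum is at most $y_*+\eta$. It is not attained at $y=y_b$, and for large $C$ it is not attained over $\partial\Delta$. A minimizer is thus a contact within $2\eta$ of $T$ in each coordinate. It has $\theta>0$, and $a=-2u\sin(\theta/2)<0$ by (7).

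*Step 2: Nearby agents of a chain are safe.* Let $L\triangleq\lceil2D/y_*\rceil\ge2$. Choose a neighborhood $\mathscr U$ of $T$, invariant under $g\mapsto\tilde g$, with the following properties.

(i) If $2\le\ell\le L$, every product of $\ell$ elements of $\mathscr U\cap\{\theta>0\}$ lies in $\mathscr K$, and so does its inverse.

(ii) For $g\in\mathscr U$, each step of the chain $Tg\tilde gT$ advances by at least $y_*/2$ in the direction of the first step.

Property (ii) holds for small $\mathscr U$ by continuity. For (i), let $\pi_\ell$ be such a product. Both $\pi_\ell$ and $\tilde\pi_\ell$ have positive relative heading and are close to $(0,\ell y_*,0)\notin\operatorname{cl}\mathscr B$, so both lie in $\mathscr K$. The inverse $\pi_\ell^{-1}$ is the mirror image of $\tilde\pi_\ell$, so it lies in $\mathscr K$ as well.

*Step 3: The inequalities accumulate along a spiral.* If a contact from Step 1 lies in $\mathscr U$ and has $m_1=0$, then $g\tilde g$ is a dead end by (i), (6), and Proposition 1. Otherwise, a sequence of these contacts $g_\nu\in\mathscr U$ tends to $T$ with a constant sign $\sigma$ of $m_1$. For each of them, (6) reads
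$$
\sigma(r_0-r_2)\ge\kappa_\nu,\qquad\kappa_\nu\triangleq2|a|/|m_1|>0.\tag{8}
$$

Fix an integer $k>2r_{\max}/\kappa_1$. Form the chain (5) with all $T_j=T$ and all $\omega_j=g_1\tilde g_1$. By (ii), Proposition 2 applies. Also by (ii), two poses of one elbow that are more than $L$ steps apart are at distance greater than $D$. The same therefore holds for any two poses more than $L$ steps apart.

Keep the exponents fixed, and replace each run $T^{N_j}$ by $(g_\nu\tilde g_\nu)^{N_j/2}$. For large $\nu$, those finitely many distances still exceed $D$. Pairs between $2$ and $L$ steps apart are safe in both orders by (i). The chain thus lies in a fleet set. Summing (8) over all its words gives
$$
\sigma(r_{\rm first}-r_{\rm last})\ge k\kappa_1>2r_{\max},
$$
which no admissible input satisfies. By Proposition 1, the chain is a dead end. ∎

*Remark 2.* The fleet size depends on $\mathscr K$. The theorem concerns invariance of the certified set. It does not assert that a physical collision is unavoidable, or that a given closed loop reaches the dead end from a distant initial state.

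### C. Constraints with Acceleration Control

Now let each agent have its own speed $u_i\in[u_{\min},u_{\max}]$, with $|\dot u_i|\le a_{\max}$. Let $\mathscr K'\subset SE(2)\times[u_{\min},u_{\max}]^2$ be closed. Its fleet sets are defined by $(z_i^{-1}z_j,u_i,u_j)\in\mathscr K'$ for all $i<j$.

*Theorem 2.* Let $u_{\min}>0$ and $D<2d$. Suppose that, for each pair of speeds, the corresponding slice of $\mathscr K'$ is a mirror-symmetric pairwise safe set of range $D$. Then some fleet set has a state that is a dead end for every $a_{\max}$.

*Proof.* The projection $\mathscr K$ of $\mathscr K'$ onto $SE(2)$ is closed, because the speeds range over a compact set. Write $g=((x,y),\pi+\phi)$, so that
$$
\dot x=-u_1-u_2\cos\phi+r_1y,\qquad\dot y=-u_2\sin\phi-r_1x,\qquad\dot\phi=r_2-r_1.
$$
Choose $[y_0-\eta,y_0+\eta]\subset(D/2,d)$ and $C>D/\eta^2$. For $0<\epsilon<1/D$, minimize
$$
\varphi_\epsilon=x+C(y-y_0)^2+\phi^2/\epsilon
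$$
over the points of $\mathscr K$ with $x\ge0$, $|y-y_0|\le\eta$, and $|\phi|\le1$.

The point $(x,y,\phi)=(D,y_0,0)$ shows that the minimum $\mu(\epsilon)$ is at most $D$. This excludes the faces $|y-y_0|=\eta$ and $|\phi|=1$. The face $x=0$ misses $\mathscr K$, because $0<y<d$. Hence a minimizer $g$, with coordinates $(x,y,\phi)$ depending on $\epsilon$, is a contact, and $0<x\le D$.

We use the penalty estimate of [11, Lemma 3.1]. The function $\mu$ is monotone and bounded, and $\phi^2/(2\epsilon)\le\mu(\epsilon)-\mu(2\epsilon)$. Thus $\phi^2/\epsilon\to0$ as $\epsilon\to0$. Choose speeds with $(g,u_1,u_2)\in\mathscr K'$. The coefficients of the contact include
$$
a=-u_1-u_2\cos\phi-2C(y-y_0)u_2\sin\phi,\qquad m_1=y-2C(y-y_0)x-2\phi/\epsilon.
$$
So $a\le-u_{\min}$ for small $\epsilon$, and $m_1\phi\to0$. With $N\triangleq\lfloor r_{\max}|m_1|/u_{\min}\rfloor+1$, it follows that $N\phi\to0$.

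Consider the chain $(g\tilde g)^N$, with speed $u_1$ in even positions and $u_2$ in odd positions. Adjacent pairs are safe. The agent in position $2k$ has heading $2k\phi$, and its successor and predecessor are displaced from it by $R(2k\phi)(x,y)$ and $R(2k\phi)(x,-y)$. For small $\epsilon$, each step therefore raises the second inertial coordinate by more than $D/2$. Nonadjacent agents are then more than $D$ apart, so the chain lies in the fleet set.

The sum of the $2N$ test functions has a local minimum on the fleet set at this state. It does not depend on the speeds, so its derivative contains no accelerations. As in (6), this derivative equals
$$
2Na+m_1(r_0-r_{2N})\le-2Nu_{\min}+2r_{\max}|m_1|<0.
$$
By continuity, the sum initially decreases strictly along every solution. The state is a dead end. ∎

*Remark 3.* The assumption $u_{\min}>0$ is needed. If the agents can stop, take the pairs that remain at least $d$ apart while both brake to rest along straight lines, following [5]. This set is mirror symmetric, and braking keeps all its fleet sets invariant. It has range $d+u_{\max}^2/a_{\max}$, which is below $2d$ for large $a_{\max}$.

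### D. Necessity of a Shared Turn

We return to (1). Throughout this subsection, $\mathscr K$ is round and need not be mirror symmetric.

A *link* is a contact read in either direction. It is the step $g$ with coefficients $(a,m_1,m_2)$, or the step $g^{-1}$ with coefficients $(a,m_2,m_1)$. In a chain, a link prescribes which of its two agents has the lower index. We write $r$ and $r'$ for the turn rates of its first and second agent along the chain.

Let $\mathscr W$ be the set of unit vectors $w$ with the following property: for every $\epsilon>0$, some link within $\epsilon$ of $\tau(d_0w)$ has an inequality that implies $r'\ge r-\epsilon$ for admissible rates. This set is closed. By reversal, the directions in $-\mathscr W$ carry links that imply $r'\le r+\epsilon$. Such links pass a bound on the turn rate along a chain.

*Proposition 3.* Every unit vector lies in $\mathscr W\cup-\mathscr W$. Any two elements of $\mathscr W$ are joined by a finite sequence in $\mathscr W$ whose consecutive angles are at most $\pi/2$.

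*Proof.* Let $(s,\beta)$ be the polar coordinates of $R(\psi_1)^\top(p_2-p_1)$. On $\mathscr K$,
$$
\dot s=u[\cos(\beta+\theta)-\cos\beta],\qquad\dot\theta=r_1-r_2,\qquad|\dot\beta|\le M\triangleq r_{\max}+2u/d.
$$
The function $f(\beta,\theta)\triangleq\min\{s:(s,\beta,\theta)\in\mathscr K\}$ is lower semicontinuous. By roundness, it is continuous at each point $(\beta,0)$, with value $d_0$.

Fix $\beta_0\in(0,\pi)$, put $\xi_\pm\triangleq\theta\pm(\beta-\beta_0)^2$, and let $\mathscr V\triangleq\{\theta>0,\ \xi_+<\eta^2\}$. For small $\eta$, we have $\dot s<0$ on $\mathscr V$. We claim that some function $f+C(\xi-\xi_0)^2$, with $\xi\in\{\xi_+,\xi_-\}$, has a local minimum in $\mathscr V$.

Suppose first that $f\le d_0$ at a point of $\mathscr V$. Take $\xi=\xi_+$, and let $\xi_0$ be its value at that point. For large $C$, the function is at least $d_0$ on $\partial\mathscr V$. Its minimum over $\operatorname{cl}\mathscr V$ is therefore attained in $\mathscr V$.

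Otherwise, $f>d_0$ on $\mathscr V$. Consider the compact region $0\le\xi_-\le\eta^2/4$, $|\beta-\beta_0|\le\eta/2$. Its interior and its two sides $|\beta-\beta_0|=\eta/2$ lie in $\mathscr V$. On these sides, $f\ge d_0+\delta$ for some $\delta>0$. Take $\xi=\xi_-$ and choose $\xi_0\in(0,\eta^2/4)$ with $f(\beta_0,\xi_0)<d_0+\delta$. For large $C$, the minimum over the region is interior. This proves the claim.

The local minimum gives a contact at $s=f$, with $\varphi=s+C(\xi-\xi_0)^2$. Its inequality is $\dot s+2C(\xi-\xi_0)\dot\xi\ge0$, which implies $(\xi-\xi_0)\dot\xi>0$. Since $|\dot\xi-(r_1-r_2)|\le2\eta M$, the inequality implies $r_2\ge r_1-2\eta M$ if $\xi\le\xi_0$, and $r_1\ge r_2-2\eta M$ if $\xi>\xi_0$.

As $\eta\to0$, these contacts tend to $\tau(d_0w)$ with $w=(\cos\beta_0,\sin\beta_0)$. Hence $w\in\mathscr W\cup-\mathscr W$. This union is closed and invariant under $w\mapsto-w$, so it is the whole circle.

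If the complement of $\mathscr W$ had two components longer than $\pi/2$, they and their antipodes would be four disjoint arcs of total length above $2\pi$. So one of the two arcs between any given elements of $\mathscr W$ has no gap longer than $\pi/2$. Stepping along that arc gives the sequence. ∎

Call $g=z_1^{-1}z_2$ *accessible* if, for all signs $\sigma_1,\sigma_2$, there are $w_i\in\sigma_i\mathscr W$ such that the vectors $e_i\triangleq R(\psi_i)w_i$ are distinct and
$$
\tau(-k_1d_0w_1)\,g\,\tau(k_2d_0w_2)\in\operatorname{int}\mathscr K\tag{9}
$$
for all integers $k_1,k_2\ge0$, not both zero. In words, a straight row of agents can be attached to each member of the pair.

The set $\mathscr O$ of accessible poses is open. Indeed, with the $w_i$ fixed, $\|k_2e_2-k_1e_1\|\ge c(k_1+k_2)$ holds near $g$ for some $c>0$. All but finitely many of the conditions (9) then follow from the range. A link is called accessible if its contact lies in $\mathscr O$.

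*Proposition 4.* Let $\mathscr K$ be round and scalable, and take accessible links $A_1,\dots,A_k$ and signs $\sigma_1,\dots,\sigma_{k-1}$. Then the following system has a solution in $[-r_{\max},r_{\max}]^{2k}$:
$$
(r_j,r_j')\text{ satisfies the inequality of }A_j\quad(j\le k),\qquad\sigma_j(r_{j+1}-r_j')\ge0\quad(j<k).\tag{10}
$$

*Proof.* Put $\sigma_0=\sigma_k=1$. Apply accessibility to $A_j$, with sign $-\sigma_{j-1}$ for its first agent and $\sigma_j$ for its second. This gives an incoming run with step $\tau(d_0w)$, $w\in\sigma_{j-1}\mathscr W$, and an outgoing run with $w\in\sigma_j\mathscr W$. Their directions are not opposite. By Proposition 3, we can join the run leaving $A_j$ to the run entering $A_{j+1}$ by further runs with $w\in\sigma_j\mathscr W$, turning by at most $\pi/2$ each time. Choose the lengths of all runs by Proposition 2.

The links cut the chain into blocks $0,\dots,k$, each with a common heading. Order the blocks so that each $A_j$ has its prescribed order of indices. This is possible because an oriented path has no cycles.

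Every nonadjacent pair now lies in $\operatorname{int}\mathscr K$. Pairs in no common elbow are more than $D$ apart. Pairs in the same elbow and the same block have equal headings and distance at least $\sqrt2\,d_0$. These two kinds are interior in both orders. The remaining pairs straddle a link and satisfy (9).

Replace each step within block $j$ by a link within $\epsilon$ of it that implies $\sigma_j(r'-r)\ge-\epsilon$. Order the agents inside each block as these links prescribe. For small $\epsilon$, the chain lies in $\mathscr S_{n_a}$, with $n_a$ independent of $\epsilon$. By scalability and Proposition 1, some admissible rates satisfy all its inequalities. These rates satisfy $\sigma_j(r_{j+1}-r'_j)\ge-n_a\epsilon$. A limit point as $\epsilon\to0$ solves (10). ∎

*Theorem 3.* Let $\mathscr K$ be a round, scalable pairwise safe set of range $D$ for (1). There are a rate $r_*$ with $0<|r_*|\le r_{\max}$ and a function $F$ such that, with the turning centers $c_i\triangleq p_i+(u/r_*)Sn_i$,
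$$
\begin{aligned}
\|c_2-c_1\|>F(\theta)&\ \Longrightarrow\ g\in\operatorname{int}\mathscr K,\\
\|c_2-c_1\|=F(\theta)&\ \Longrightarrow\ g\in\partial\mathscr K,
\end{aligned}\tag{11}
$$
and $F(\theta)\ge d+2(u/|r_*|)\,|\sin(\theta/2)|$. Consequently,
$$
D\ge d+4u/r_{\max}.\tag{12}
$$
Some round, scalable set attains equality in (12).

*Proof. Step 1: One rate satisfies all accessible contacts.* We propagate bounds along paths, as is customary for systems with two variables per inequality [12]. Call $b$ a *forced lower bound* if $b=-r_{\max}$, or if all solutions of some system (10) have $r_k'\ge b$. Define forced upper bounds in the same way.

Take a system forcing a lower bound $b$ and one forcing an upper bound $b'$. Append the second, reversed, to the first, using the sign $+1$. Proposition 4 gives $b\le b'$. This also holds when either bound is the trivial one. Hence the supremum $r^-$ of the forced lower bounds is at most the infimum $r^+$ of the forced upper bounds. Let $J\triangleq[r^-,r^+]\subset[-r_{\max},r_{\max}]$ have midpoint $r_*$ and half-length $\lambda$.

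Take an accessible link with coefficients $(a,m_1,m_2)$. Let $b$ be a forced upper bound if $m_1\ge0$, and a forced lower bound otherwise. Append the link to the system that forces $b$, with the sign that passes this bound to the link's first agent. If $b$ is the trivial bound, use the link alone.

The resulting system is solvable, and all its solutions satisfy $a+m_1b+m_2r'\ge0$. If $m_2\ne0$, this is a forced bound on $r'$, so it holds for every $r'\in J$. If $m_2=0$, it holds for every $r'$. Letting $b$ tend to the corresponding endpoint of $J$ gives
$$
0\le a+\max_{r\in J}m_1r+\min_{r'\in J}m_2r'=a+(m_1+m_2)r_*+(|m_1|-|m_2|)\lambda.
$$
The reversed link gives the same inequality with $m_1$ and $m_2$ exchanged. Adding the two yields $a+(m_1+m_2)r_*\ge0$.

Bony's theorem thus applies in $\mathscr O$ to the flow $\Phi_t$ of the relative pose under $r_1=r_2=r_*$. It follows that
$$
g\in\mathscr O\setminus\operatorname{int}\mathscr K\ \Longrightarrow\ \Phi_{-t}(g)\notin\operatorname{int}\mathscr K\ \text{ for small }t>0.\tag{13}
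$$
Otherwise, a neighborhood of $\Phi_{-t}(g)$ in $\mathscr K$ would flow within $\mathscr O$ onto a neighborhood of $g$ contained in $\mathscr K$.

*Step 2: Farthest points are accessible.* Place agent 1 at the identity. Let $\mathscr E_\theta$ be the compact set of positions $p$ of agent 2, at relative heading $\theta$, for which $g\notin\operatorname{int}\mathscr K$. It contains the closed disc of radius $d$ about the origin and lies in the closed disc of radius $D$.

Let $p$ be a point of $\mathscr E_\theta$ farthest from some point $o$, and put $\nu\triangleq p-o\ne0$. Given signs $\sigma_1,\sigma_2$, we seek distinct vectors $e_i\in\sigma_iR(\psi_i)\mathscr W$ with
$$
\nu^\top e_1\le0\le\nu^\top e_2.
$$
By Proposition 3 and closedness, each of the two sets either contains a vector satisfying its inequality strictly, or contains both unit vectors orthogonal to $\nu$. In every case, distinct choices exist.

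The poses in (9) have positions $p+v$, where $v=d_0(k_2e_2-k_1e_1)\ne0$ and $\nu^\top v\ge0$. Thus $\|p+v-o\|>\|p-o\|$, and $p+v\notin\mathscr E_\theta$. The pose with position $p$ is therefore accessible.

*Step 3: The outer boundary is a circle.* Suppose $r_*=0$. Take $\theta=\pi$ and $o=(-2D,0)$. The backward flow moves a farthest point $p$ to $p+(2ut,0)$, which is farther from $o$. This contradicts (13), so $r_*\ne0$.

The flow then keeps $c_1$, $c_2$, and $\theta$ constant. In the frame of agent 1, it rotates $p$ about
$$
o_\theta\triangleq(u/r_*)\,S\,\big(I-R(-\theta)\big)(1,0)^\top,
$$
and $\|p-o_\theta\|=\|c_2-c_1\|$. Let $F(\theta)$ be the largest distance from $o_\theta$ to a point of $\mathscr E_\theta$. The farthest points form a nonempty closed subset of a circle. By Step 2 and (13), this subset contains a backward arc from each of its points, so it is the whole circle. Points outside the circle are interior to $\mathscr K$, and $\mathscr K$ is closed. This proves (11).

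Since $\mathscr E_\theta$ contains the disc of radius $d$, we have $F(\theta)\ge d+\|o_\theta\|$, where $\|o_\theta\|=2(u/|r_*|)\,|\sin(\theta/2)|$. The circle for $\theta=\pi$ lies in $\mathscr E_\pi$ and contains a point of norm $F(\pi)+\|o_\pi\|\ge d+4u/|r_*|$. This gives (12).

For equality, take $r_*=r_{\max}$ and the reserved-disc set $\{\|c_2-c_1\|\ge d+2u/r_{\max}\}$ of [8]. It is round and has range $d+4u/r_{\max}$. It is scalable, because the shared turn $r_i=r_*$ keeps all centers fixed. ∎

*Remark 4.* Suppose that $\mathscr K=\{s\ge f(\beta,\theta)\}$, with $f\ge d$ continuous and $f(\cdot,0)$ constant. For each $\theta$, the boundary meets every ray from the origin exactly once. The circle in (11) encloses the origin, so it is the entire boundary. Within this class, $\mathscr K$ is therefore scalable *if and only if* it has the form $\{\|c_2-c_1\|\ge F(\theta)\}$ for one admissible rate $r_*\ne0$.

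## V. Examples

The first example is the barrier of [4] with a linear class-$\mathscr K$ function. With $p_{ij}=p_j-p_i$, $d_{ij}=\|p_{ij}\|$, $q=\pm1$, $\gamma>0$, and $0<\vartheta<\pi/2$, it reads
$$
h=2u\,p_{ij}^\top\big(R(q\vartheta)n_i-n_j\big)+\gamma(d^2-d_{ij}^2)+4u\,d_{ij}\sin\vartheta.
$$
Reflection exchanges the two modes, so the set (3) is mirror symmetric and Theorem 1 applies. Here, three agents already suffice.

Let $s>d$ solve $\gamma(s^2-d^2)=2su(1+\sin\vartheta)$. Place agent 1 at the origin with $\psi_1=0$. Place agents 2 and 3 at $(0,s)$ and $(0,-s)$, both heading toward the origin. In both modes, the pair $(2,3)$ has
$$
h=4su(\cos\vartheta-1)-3\gamma d^2<0.
$$
The pair $(1,2)$ has $h=0$ in mode $-1$ and $h=4su\sin\vartheta>0$ in mode $+1$. It is thus a contact with $\varphi=-h(\cdot,-1)$. The pair $(1,3)$ is its mirror image. The two inequalities are
$$
b+2su\cos\vartheta\;r_1\le0,\qquad b-2su\cos\vartheta\;r_1\le0,
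$$
where $b=2u[\gamma s-u(1+\sin\vartheta+\cos\vartheta)]$. Since $\gamma s>2u(1+\sin\vartheta)$, we have $b>0$, and the inequalities are incompatible. This state is a dead end for all values of $\gamma$, $\vartheta$, and $r_{\max}$.

The simulations in [4] use $d=10$ m, $\gamma=1$, $\vartheta=\pi/4$, and speeds between $0.3$ and $0.8$ m/s. For these values, $h<0$ whenever $d_{ij}\ge13.1$ m. By Theorem 2, no mirror-symmetric replacement with range below $20$ m works for all fleet sizes, even if the QP also commands the accelerations.

The second example shows that hybrid designs can treat left and right alike if the logic variables belong to agents rather than pairs. It is a two-sided version of the reserved discs of [8]. With $\rho=u/r_{\max}$ and $q_i=\pm1$, let
$$
c_i=p_i+q_i\rho Sn_i,\qquad h_{ij}=(d+2\rho)^2-\|c_j-c_i\|^2.
$$
The constraint $h_{ij}\le0$ implies $d_{ij}\ge d$, and it holds whenever $d_{ij}\ge d+4\rho$. The input $r_i=q_ir_{\max}$ gives $\dot h_{ij}=0$ for all pairs at once. The QP is thus feasible on the safe set for every fleet size, and any jump that preserves the constraints may be allowed. Theorem 1 does not apply, because all pairs containing agent $i$ share $q_i$, so the projected safe sets do not have the form (2).

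## VI. Conclusions and Future Work

For identical constant-speed unicycles with bounded turn rate, no mirror-symmetric pairwise safe set of finite range is scalable. Better barriers, more modes per pair, and other switching laws cannot change this while the set stays symmetric. Acceleration control does not help when the minimum speed is positive and the range is below twice the safety distance. For round sets at constant speed, scalability forces a shared turn on the outer boundary, and the least possible range is $d+4u/r_{\max}$.

We have not determined whether roundness can be removed from Theorem 3, or the condition $D<2d$ from Theorem 2. It also remains open whether one fixed number of agents defeats every mirror-symmetric design.
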